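# The price of immunity to Simpson's paradox in cluster-randomized encouragement experiments: invisible trends, irreducible bias, and optimality of the average cluster effect ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**: In a cluster-randomized encouragement experiment, the pooled effect ratio can fall while the effect ratio of every cluster rises. Zhang, Heng, Mackay and Ye proposed the average cluster effect ratio (ACER) as an estimand immune to this paradox. We ask what immunity costs, and whether another estimand obtains it more cheaply. Suppose that cluster compliance rates are at least $\iota$ and cluster mean outcomes lie in $[0,\rho]$. We show that the effect ratios of all clusters can rise by $2\rho(1-\iota)/(3\iota)$ without changing the distribution of a study's data. This forces a trade-off between trend preservation and bias for every estimand, estimator and number of clusters. The trade-off is exact when $\iota\ge 1/5$. We compute the minimax bias of the ACER and prove that, in large experiments, the ACER is the most accurately estimable immune estimand if and only if $\iota\ge1/5$. Below this threshold it can be improved upon, but never by more than one sixth. We also determine how large a uniform trend must be for an estimable summary to preserve it, exactly when $\iota\ge1/5$ and to within 8% otherwise.

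**Keywords**: Heterogeneous treatment effect; Instrumental variable; Minimax bias; Partial identification; Simpson's paradox

## 1 Introduction

### 1.1 Cluster-level instruments, effect ratios, and Simpson's paradox

Many instruments, such as a surgeon's preference for a procedure, act on whole clusters. Each cluster then has its own effect ratio: the effect of encouragement on its outcomes divided by the effect on its uptake of treatment. The usual summary is the pooled effect ratio (PER), which weights clusters by their numbers of compliers (Imai et al., 2009; Baiocchi et al., 2010; Kang and Keele, 2018).

Zhang et al. (2020) observed that these weights can change between two studies of the same clusters, so that the PER moves against a trend shared by all of them. They proposed the unweighted average, the ACER. In their application its confidence interval was more than ten times as long as that of the PER. Medians, trimmed means and many other summaries also preserve trends. Can any of them be estimated as well as the PER? If not, which can be estimated best?

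### 1.2 Our contribution

We answer these questions by optimizing over the estimand as well as the estimator. Supplementary Material A reviews related work. Section 2 sets up the problem. Section 3 proves a lower bound for all estimands, which implies that no immune estimand has a uniformly consistent estimator. Section 4 finds the exact minimax bias of the ACER and compares it with that of all competitors; Proposition 4 is the main result. Section 5 characterizes the trends that an estimable summary can preserve, and Section 6 evaluates the bounds for the study of Zhang et al. (2020). For $\iota<1/5$ we bound the optimal constants but do not determine them exactly.

### 1.3 Example: a trend that leaves the data unchanged

Table 1 describes three equally common kinds of surgeon, each with 16 patients. From the first year to the second, every surgeon's effect ratio rises by $1/2$, and the ACER changes sign. Yet the two control columns contain the same entries, as do the two encouraged columns. A study sees each surgeon under one condition only, so its data have the same distribution in either year.

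**Table 1.** Entries are (number treated, number of deaths).

| Surgeon | Year 1, control | Year 1, encouraged | Ratio | Year 2, control | Year 2, encouraged | Ratio |
|---|---|---|---|---|---|---|
| a | (12, 3) | (16, 0) | −3/4 | (0, 4) | (16, 0) | −1/4 |
| b | (0, 4) | (4, 3) | −1/4 | (12, 3) | (16, 4) | 1/4 |
| c | (0, 0) | (16, 4) | 1/4 | (0, 0) | (4, 3) | 3/4 |

## 2 Notation and setup

### 2.1 General setup and assumptions

There are $K$ pairs of clusters, indexed by $kj$ with $k=1,\dots,K$ and $j=1,2$. Each cluster has $n$ individuals. Independent fair coins select one cluster in each pair for encouragement, indicated by $Z_{kj}=1$. Covariates and doses are fixed. As in Zhang et al. (2020), clusters do not interfere with one another, and encouragement affects outcomes only through the cluster's vector of treatments. Defiers and interference within a cluster are allowed.

Let $d_T$ and $d_C$ be the numbers treated in a cluster under encouragement and control, and let $r_T$ and $r_C$ be its outcome totals. We assume the following for every cluster, with $\iota$ and $\rho$ known.

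- **C1 (Strict relevance).** $d_T-d_C\ge\ell=n\iota$, where $\ell$ is an integer and $1\le \ell<n$.
- **C2 (Bounded outcomes).** $y_T=r_T/(n\rho)$ and $y_C=r_C/(n\rho)$ lie in $[0,1]$.

C1 is assumption (A3′) of Zhang et al. (2020). We call $(d_C,y_C)$ and $(d_T,y_T)$ the cluster's *control state* and *encouraged state*. Together they form its *type*. The set of types is compact.

**Except in Section 6, effects are measured in units of $\rho/\iota$.** The cluster effect ratio $(r_T-r_C)/(d_T-d_C)$ then becomes
$$
\beta=\frac{\ell\,(y_T-y_C)}{d_T-d_C}\in[-1,1],
\qquad\text{and}\qquad
\lambda_{\rm ACER}=\frac1{2K}\sum_{k,j}\beta_{kj}.
$$

A *population* $\mathcal F$ is a table of individual potential outcomes satisfying these assumptions. An *estimand* $\Theta$ is any bounded Borel function of $\mathcal F$. An *estimator* $T$ is any bounded Borel function of the observed individual-level data. Expectation over the coins is written $\mathbb E_{\mathcal F}$.

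### 2.2 Simpson defect and irreducible bias

**Definition 1.** The *Simpson defect* and the *irreducible bias* of $\Theta$ are
$$
S(\Theta)=\sup_{\mathcal F,\mathcal F'}\Big[\min_{k,j}(\beta_{kj}-\beta'_{kj})-\{\Theta(\mathcal F)-\Theta(\mathcal F')\}\Big],
\qquad
B(\Theta)=\inf_T\sup_{\mathcal F}\big|\mathbb E_{\mathcal F}T-\Theta(\mathcal F)\big|.
$$
The estimand is *immune* if $S(\Theta)=0$. We write $\kappa=\inf_\Theta\{S(\Theta)+2B(\Theta)\}$.

Both quantities are nonnegative. If all effect ratios rise by at least $t$, then $\Theta$ rises by at least $t-S(\Theta)$. The ACER is immune, as are quantiles, trimmed means and averages with fixed nonnegative weights. Every estimator of $\Theta$ has worst-case mean absolute error at least $B(\Theta)$.

**Definition 2.** Two distributions $\pi,\pi'$ on types are *twins* if they give the same law to the control state and the same law to the encouraged state. We write $\pi\succeq\pi'+t$ if types $X\sim\pi$ and $X'\sim\pi'$ can be coupled so that $\beta(X)\ge\beta(X')+t$ almost surely.

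Given $\pi$, form a random population by drawing the $2K$ types independently from $\pi$. In a cluster in state $(d,y)$, let the first $d$ individuals be treated and let everyone have outcome $\rho y$. The exclusion restriction holds because the two treatment vectors differ. Let $\overline\Theta(\pi)$ be the expectation of $\Theta$ over this random population.

**Lemma 1.** (a) If $\pi,\pi'$ are twins, then $|\overline\Theta(\pi)-\overline\Theta(\pi')|\le2B(\Theta)$. (b) If $\pi\succeq\pi'+t$, then $\overline\Theta(\pi)-\overline\Theta(\pi')\ge t-S(\Theta)$.

Proofs are collected in Supplementary Material B.

## 3 Can an immune estimand be estimated?

Let $t_0=2(1-\iota)/3$.

**Proposition 1.** Fix any $K\ge1$.

(a) Every estimand satisfies $S(\Theta)+2B(\Theta)\ge t_0$.

(b) For every $\lambda\in[0,1]$ and $\epsilon>0$, some estimand has $S\le\lambda(\kappa+\epsilon)$ and $2B\le(1-\lambda)(\kappa+\epsilon)$.

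The frontier between defect and bias is therefore the line $S+2B=\kappa$, and $\kappa/2$ is the infimum of the irreducible bias over immune estimands. By (a), this stays away from zero however many clusters are recruited.

Immunity in Definition 1 concerns the size of a trend as well as its direction. Asking only for the direction does not restore consistency.

**Proposition 2.** Suppose that $\Theta$ depends only on $(\beta_{kj})$, and equals $b$ whenever all $\beta_{kj}=b$. Then $B(\Theta)\ge(1-\iota)/16$ for every $K$.

**Remark 1.** The lower bounds hold for any design that assigns encouragement to whole clusters independently of their potential outcomes. Additional doses do not help, because a cluster may jump from its control state to its encouraged state at a fixed intermediate dose.

## 4 How good is the average cluster effect ratio?

### 4.1 Exact irreducible bias

Let $L=n-\ell$ and $h(g)=g/(\ell+g)$. Define
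$$
\omega=\max\Big\{\frac{2}{2m+1}\sum_{s=1}^m h(g_s):\ m\ge1,\ g_s\text{ positive integers},\ \sum_s g_s=L\Big\}.
$$
Taking $m=1$ gives $\omega\ge t_0$. Concavity of $h$ gives
$$
\omega\le\max_{m\ge1}\omega_m<1-\iota,\qquad
\omega_m=\frac{2m(1-\iota)}{(2m+1)\{1+(m-1)\iota\}}. \tag{1}
$$
The first inequality is an equality when a maximizing $m$ divides $L$.

Set $G(0)=0$, and define $G$ and $H$ on $\{0,\dots,L\}$ by
$$
G(v)=\max\Big[0,\ \max_{1\le g\le v}\{G(v-g)+2h(g)-2\omega\}\Big],\qquad
H(v)=\frac{G(v)+\omega-G(L-v)}2 .
$$

**Lemma 2.** (a) $\omega=t_0$ if and only if $\iota\ge1/5$.

(b) $H$ is nondecreasing, $H(0)=0$, $H(L)=\omega$, and for $u<v$,
$$
2h(v-u)-2\omega\le H(v)-H(u)<2h(v-u). \tag{2}
$$

(c) If $\iota<1/5$, then $H$ is strictly increasing.

Let $(D_{kj},Y_{kj})$ be the observed state of cluster $kj$. The following estimator weights each cluster's outcome according to its observed uptake:
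$$
T^*=\frac1K\sum_{k,j}\Big[Z_{kj}\{1-H(D_{kj}-\ell)\}-(1-Z_{kj})\{1-\omega+H(D_{kj})\}\Big]\Big(Y_{kj}-\frac12\Big).
$$

**Proposition 3.** For every $K$, $B(\lambda_{\rm ACER})=\omega/2$. The estimator $T^*$ attains this bias and has variance at most $1/K$.

Hence the minimax mean absolute error for the ACER lies between $\omega/2$ and $\omega/2+K^{-1/2}$.

### 4.2 Comparison with all other estimands

**Proposition 4.** (a) If $\iota\ge1/5$, then $\kappa=\omega=t_0$ for every $K$. No immune estimand has smaller irreducible bias than the ACER. Convex combinations of $\lambda_{\rm ACER}$ and $\mathbb E_{\mathcal F}T^*$ attain the whole frontier.

(b) For every $\iota$ and $K$,
$$
\max\{5\omega/6,\ 1-2\sqrt\iota\}\le\kappa\le\omega<1 .
$$
In particular, $\kappa/\omega\to1$ as $\iota\to0$, uniformly in $n$ and $K$.

(c) Fix $n$ and $\iota<1/5$. Some weighted average $\Theta$ of the ordered $\beta_{kj}$ is immune and satisfies $\limsup_{K\to\infty}B(\Theta)<\omega/2$.

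Thus at least five sixths of the ACER's irreducible bias is due to immunity itself, and all of it is when $\iota\ge1/5$.

**Remark 2 (Unequal sizes).** Propositions 1 and 4(a) hold for unequal cluster sizes if each $n_{kj}\iota$ is an integer. The proofs apply with each cluster's own twins and its own $H$.

**Remark 3 (Rare binary outcomes).** Suppose that $\rho\le\iota$ and that $n\rho$ and $n\rho(2+\iota)/3$ are integers. Then Propositions 1, 3 and 4(a) also hold in the smaller model with binary outcomes, no defiers and no interference. Each type used in their lower bounds has at most $\ell$ events under either condition. Place all events on compliers and label individuals at random. The law of a cluster's individual-level data then depends only on its assignment and observed state, which is all that Lemma 1 needs. We make no optimality claim in this smaller model when $\rho>\iota$.

## 5 Which trends can an estimable summary preserve?

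An investigator may accept that small trends can be reversed, provided that large ones are not. Let $\tau$ be the largest $t$ for which some twins satisfy $\pi\succeq\pi'+t$. The maximum exists by weak compactness of the set of couplings. Say that an estimator *preserves trends of size $t$* if $\mathbb E_{\mathcal F}T>\mathbb E_{\mathcal F'}T$ whenever $\beta_{kj}\ge\beta'_{kj}+t$ for all $k,j$.

**Proposition 5.** (a) For every $K$, an estimator preserving trends of size $t$ exists if and only if $t>\tau$. In that case it can be taken to be
$$
\frac1K\sum_{k,j}\big\{Z_{kj}f_T(D_{kj},Y_{kj})-(1-Z_{kj})f_C(D_{kj},Y_{kj})\big\},
$$
with continuous $f_T,f_C$, and its expectation rises by at least some $\delta>0$. None of $f_T$, $f_C$ and $\delta$ depends on $K$.

(b) The threshold satisfies
$$
t_0\le\tau\le\min\Big\{\omega,\ \frac{2(1-\iota)}{3-2\iota}\Big\}\le\frac{27}{25}\,t_0 .
$$
In particular, $\tau=t_0$ when $\iota\ge1/5$.

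**Remark 4.** The PER does not attain this threshold. Let half the clusters have $y_T-y_C=1$ and half have $y_T-y_C=-1$. Give the two halves compliance rates $(1,\iota)$ in one year and $(\iota,1)$ in the next. Every effect ratio rises by $1-\iota=3t_0/2$, while the PER stays at zero.

**Remark 5.** As $\iota\to0$, we have $\tau\to2/3$ but $\kappa\to1$. For weak instruments, preserving the size of a trend is therefore harder than preserving its direction. No single example like Table 1 can prove Proposition 4(b), and its proof uses a cycle of many pairs of twins.

## 6 Application

Zhang et al. (2020) studied echocardiography during bypass surgery in 204 pairs of surgeons. They report paired differences in mortality as large as 0.13, so we take $\rho=0.13$ and ignore the rounding of $n_{kj}\iota$.

For their choice $\iota=0.2$, Proposition 4(a) shows that the ACER is an optimal immune estimand, with irreducible bias 0.17 on the mortality scale. For their choice $\iota=0.1$, every immune estimand has irreducible bias at least 0.39, and by (1) that of the ACER is at most 0.43.

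These are worst-case figures. They do not conflict with the reported half-lengths of 0.12 and about 0.26, which depend on the particular data. They show that replacing the ACER by another immune estimand would do little or nothing to improve the precision that such a study can guarantee in advance.

## Supplementary Material A: Literature Review

The model, the ACER and its motivation through Simpson's paradox are due to Zhang et al. (2020). That the ACER need not be point identified is implicit in their test, which minimizes over unknown numbers of compliers. They do not study lower bounds or competing immune estimands. Kang and Keele (2018) derive the compliance-dependent weights that standard estimators place on cluster-specific effects.

At the cluster level, $\beta_{kj}$ is a random slope in an instrumental variable model with a heterogeneous first stage. Masten and Torgovitsky (2016) identify mean slopes when first-stage heterogeneity is one-dimensional. Hoderlein et al. (2017) show that identification can fail with random coefficients in both stages. For a given functional of the joint law of potential outcomes, Fan et al. (2017) and Ji et al. (2023) derive bounds from the marginal laws. These works fix the estimand in advance.

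The closest result in spirit is the trilemma of Chen and Roth (2024): when outcomes can be zero, no average of individual effects is both scale invariant and identified. Our requirement is trend preservation, our estimands need not be averages, and we obtain the size of the conflict and an optimal estimand.

Three standard ideas enter the proofs. Lemma 1(a) is Le Cam's comparison of two mixtures. Proposition 3 is a problem of best uniform approximation by a sum of functions of fewer variables, and closed paths were used to certify such approximations by Diliberto and Straus (1951). Proposition 5(a) is a separation argument familiar from optimal transport. To our knowledge, the trade-off, its constants and the comparison over all immune estimands are new.

## Supplementary Material B: Proofs

We write a type as $(u,y_C;v,y_T)$, where $u=d_C$ and $v=d_T-\ell$. Then $0\le u\le v\le L$ and
$$
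\beta=\{1-h(v-u)\}(y_T-y_C).
$$

### B.1: Proof of Lemma 1

Given the assignment, the observed states are independent, and each has the control or the encouraged law. The individual-level data are functions of these states. Twins therefore give every $T$ the same overall expectation. This expectation is within $\sup_{\mathcal F}|\mathbb E_{\mathcal F}T-\Theta(\mathcal F)|$ of both $\overline\Theta(\pi)$ and $\overline\Theta(\pi')$, which proves (a).

For (b), apply the coupling independently in each cluster. Then $\Theta(\mathcal F)-\Theta(\mathcal F')\ge t-S(\Theta)$ almost surely. Take expectations. ∎

### B.2: Proof of Proposition 1

For $1\le g\le L$ and $y_1,\dots,y_6\in[0,1]$, the uniform distributions on the following triples are twins:
$$
\begin{aligned}
\pi&:\ (0,y_1;0,y_4),\ (0,y_2;g,y_5),\ (g,y_3;g,y_6),\\
\pi'&:\ (0,y_2;0,y_4),\ (0,y_1;g,y_6),\ (g,y_3;g,y_5).
\end{aligned}\tag{3}
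$$
Take $g=L$, so that $1-h(g)=\iota$, and take $(y_1,\dots,y_6)=(0,1,q,q,0,1)$ with $q=(2+\iota)/3$. The ordered effect ratios are $(-\iota,\,1-q,\,q)$ under $\pi$ and $(-q,\,q-1,\,\iota)$ under $\pi'$. All three differences equal $t_0$. Thus $\pi\succeq\pi'+t_0$, and Lemma 1 gives (a).

For (b), choose $\Theta$ and $T$ with $S(\Theta)+2b<\kappa+\epsilon$, where $b$ is the worst-case bias of $T$. The estimand $\Theta_1=\mathbb E_{\mathcal F}T$ has $B(\Theta_1)=0$ and $S(\Theta_1)\le S(\Theta)+2b$. The estimand
$$
\Theta_0(\mathcal F)=\sup_{\mathcal F'}\Big\{\Theta(\mathcal F')+\min_{k,j}(\beta_{kj}-\beta'_{kj})\Big\}-\frac{S(\Theta)}2
$$
is a Lipschitz function of $(\beta_{kj})$ and is immune. The supremum lies between $\Theta(\mathcal F)$ and $\Theta(\mathcal F)+S(\Theta)$, so $2B(\Theta_0)\le S(\Theta)+2b$. Both $S$ and $B$ are convex in the estimand. Hence $\lambda\Theta_1+(1-\lambda)\Theta_0$ has the required properties. ∎

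### B.3: Proof of Proposition 2

In (3), take $g=\min(\ell,L)$, so that $e=1-h(g)=\max(1/2,\iota)$. Put $b=e(1-e)/(1+2e)$ and
$$
(y_1,\dots,y_6)=(0,\ b,\ 1-b,\ b,\ b+b/e,\ 1).
$$
These values lie in $[0,1]$. All effect ratios equal $b$ under $\pi$, and they are $0,e,-e$ under $\pi'$. Lemma 1(a) gives $|\overline\Theta(\pi')-b|\le2B(\Theta)$.

Replacing every outcome $y$ by $1-y$ produces new twins and negates all effect ratios. It leaves their law under $\pi'$ unchanged, and hence also $\overline\Theta(\pi')$. So $|\overline\Theta(\pi')+b|\le2B(\Theta)$, and $B(\Theta)\ge b/2$. Finally, $b/2=1/16$ if $\iota\le1/2$, and $b/2\ge(1-\iota)/8$ otherwise. ∎

### B.4: Proof of Lemma 2

(a) The inequality $\omega_m\le t_0$ is equivalent to $(m-1)\{1-(2m+1)\iota\}\le0$. It holds for all $m$ when $\iota\ge1/5$.

Suppose that $\iota<1/5$, and put $\sigma=n+\ell$. Splitting $L$ into $\lfloor L/2\rfloor$ and $\lceil L/2\rceil$ gives
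$$
\omega\ge\frac25\Big(2-\frac{4\ell\sigma}{\sigma^2-1}\Big).
$$
The right side exceeds $t_0$ exactly when $\sigma(n-5\ell)(n-\ell)>n+5\ell$. This holds because $n-5\ell\ge1$ and $n-\ell\ge5$.

(b) By its recursion, $G(v)$ is the maximum of $2\sum_s\{h(g_s)-\omega\}$ over families of positive integers with sum at most $v$, including the empty family. So $G$ is nondecreasing. The definition of $\omega$ shows that a family with sum $L$ has value at most $\omega$, with equality for a maximizer. Enlarging a part increases the value, so $G(L)=\omega$.

We first prove (2) for $G$. Let $g=v-u$. Appending the part $g$ gives the left inequality. The right inequality is immediate if $2h(g)>\omega$ or $G(v)=0$. Otherwise take an optimal family for $G(v)$ with fewest parts. Each part has $h(g_s)>\omega$, so $g_1>g$. Replace $g_1$ by $g_1-g$. Strict subadditivity of $h$ gives
$$
G(v)-G(u)\le2\{h(g_1)-h(g_1-g)\}<2h(g).
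$$
Since $H(v)-H(u)$ is the average of $G(v)-G(u)$ and $G(L-u)-G(L-v)$, the claims for $H$ follow.

(c) By (a), $\omega>t_0$, so
$$
2h(L)-2\omega=3t_0-2\omega<\omega. \tag{4}
$$
An optimal family for $G(L)$ with fewest parts therefore has at least two parts, each with $h(g_s)>\omega$. Its smallest part shows that $G(\lfloor L/2\rfloor)>0$.

Next, $G(v)>G(v-1)$ whenever $G(v)>0$: either $G(v-1)=0$, or a part of an optimal family for $G(v-1)$ can be enlarged. For each $1\le v\le L$, one of $v$ and $L-v+1$ exceeds $L/2$. Hence $H(v)>H(v-1)$. ∎

### B.5: Proof of Proposition 3

*Upper bound.* Put $z_T=y_T-1/2$ and $z_C=y_C-1/2$, and define on types
$$
F=\{1-H(v)\}z_T-\{1-\omega+H(u)\}z_C .
$$
Then $\mathbb E_{\mathcal F}T^*$ is the average of $F$ over the $2K$ clusters. With $h=h(v-u)$,
$$
\beta-F=Pz_T-Qz_C,\qquad P=H(v)-h,\quad Q=\omega-H(u)-h. \tag{5}
$$
By Lemma 2(b), both
$$
P+Q=\omega+H(v)-H(u)-2h\qquad\text{and}\qquad P-Q=H(u)+H(v)-\omega
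$$
lie in $[-\omega,\omega]$. Thus $|P|+|Q|\le\omega$ and $|\beta-F|\le\omega/2$. The estimator averages $K$ independent pair contributions in $[-1,1]$, so its variance is at most $1/K$.

*Lower bound.* Take integer grids $0=a_0<\dots<a_m=L$ and $0=b_0<\dots<b_{m'}=L$, and take $p,q\in\{0,1\}$. Let $\pi$ and $\pi'$ be uniform on the following lists of $m+m'+1$ types:
$$
\begin{array}{ll}
\pi & \pi'\\ \hline
(b_{s-1},1;\,b_s,0),\ \ 1\le s\le m' \qquad& (a_{s-1},0;\,a_s,1),\ \ 1\le s\le m\\
(a_s,0;\,a_s,1),\ \ 1\le s<m & (b_s,1;\,b_s,0),\ \ 1\le s<m'\\
(0,0;\,0,p) & (0,1;\,0,p)\\
(L,1-q;\,L,1) & (L,1-q;\,L,0)
\end{array}\tag{6}
$$
In both lists the control states are $(a_s,0)$ for $s<m$, $(b_s,1)$ for $s<m'$, and $(L,1-q)$. In both lists the encouraged states are $(a_s,1)$ and $(b_s,0)$ for $s\ge1$, and $(0,p)$. So $\pi$ and $\pi'$ are twins.

Let both grids have the gaps $g_s$ that attain $\omega$. The effect ratios sum to $\sum_s h(g_s)+p+q-1$ in the first list and to $-\sum_s h(g_s)+p+q-1$ in the second. Their means differ by $\omega$, and Lemma 1(a) completes the proof. ∎

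### B.6: Proof of Proposition 4

**Part (a).** Propositions 1 and 3 give $t_0\le\kappa\le\omega$, and Lemma 2(a) gives equality. The estimand $\mathbb E_{\mathcal F}T^*$ has $B=0$ and $S\le\omega$. The last claim follows from convexity of $S$ and $B$.

**Part (b).** We have just shown $\kappa\le\omega$, and $\omega<1$ by (1). If $\iota\ge1/27$, then
$$
\frac{\omega_m}{t_0}\le\frac{81m}{(2m+1)(m+26)}\le\frac65,
$$
because $(m-4)(4m-13)\ge0$ for integers $m$. Also $t_0\ge1-2\sqrt\iota$ in this range. So $\kappa\ge t_0$ suffices.

Now let $\iota<1/27$. Choose an integer $N$ with $N(N-1)\le1/\iota\le N(N+1)$. Then $N\ge5$ and $N<n/\ell$, so $N-2\le L$. Put $\epsilon=(N-2)\iota$.

Use (6) with $m+m'=N-1$ and with the gaps of each grid as equal as possible. Since $\ell+\lfloor L/m\rfloor\ge n/m$, and likewise for $m'$, every gap $g$ has $1-h(g)\le\epsilon$. The number $r=m'+2-p-q$ can take any value in $\{1,\dots,N\}$. For each $r$ we obtain twins $\pi_r,\pi'_r$, uniform on $N$ types, such that:

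- under $\pi_r$, $N-r$ types have $\beta=1$ and the other $r$ have $\beta\in[-\epsilon,0]$;
- under $\pi'_r$, $r-1$ types have $\beta=-1$ and the other $N-r+1$ have $\beta\in[0,\epsilon]$.

Matching effect ratios in increasing order gives
$$
\pi_{r-1}\succeq\pi'_r+(1-\epsilon)\quad(2\le r\le N),\qquad \pi_N\succeq\pi'_1-2\epsilon .
$$
Apply both parts of Lemma 1 around this cycle:
$$
2NB(\Theta)\ge\sum_{r=1}^N\{\overline\Theta(\pi_r)-\overline\Theta(\pi'_r)\}\ge(N-1)(1-\epsilon)-2\epsilon-NS(\Theta).
$$
Since $(N+1)(N-2)\le N(N-1)$, it follows that $\kappa\ge1+\iota-(1/N+N\iota)$. The choice of $N$ gives $|1/N-N\iota|\le\iota$, so $(1/N+N\iota)^2\le4\iota+\iota^2$. With $x=\sqrt\iota$,
$$
\kappa\ge(1-x)^2-x^3/4\ge1-2x .
$$
By Cauchy–Schwarz, $1/\omega_m\ge\{1+1/(2m)\}(1+m\iota)\ge(1+x/\sqrt2)^2$. Therefore
$$
\frac\kappa\omega\ge\big\{(1-x)(1+x/\sqrt2)\big\}^2-\frac{x^3}4(1+x/\sqrt2)^2 .
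$$
The right side decreases on $[0,1]$ and exceeds $0.839>5/6$ at $x=1/\sqrt{27}$.

**Part (c).** Let $M(\pi)$ be the mean of $\beta$ under $\pi$. Twins give $F$ the same mean, so $M(\pi)-M(\pi')\le\omega$. Call twins *extremal* if equality holds. For such twins, $\beta-F=\omega/2$ almost surely under $\pi$, and $\beta-F=-\omega/2$ almost surely under $\pi'$. We show that their lower tails differ by more than $\omega$, and then reduce the weight on that tail.

*Step 1: equality in (5).* Let $u<v$. Lemma 2 gives $|P-Q|<\omega$ and $P+Q<\omega$. So $|\beta-F|=\omega/2$ requires $P+Q=-\omega$. Then $P,Q<0$ and
$$
2h(v-u)-2\omega=H(v)-H(u)>0. \tag{7}
$$
For extremal twins, types with $u<v$ therefore have $(y_C,y_T)=(1,0)$ under $\pi$ and $(0,1)$ under $\pi'$.

If $u=v$, then $P=H(v)$ and $Q=\omega-H(v)$. Under $\pi$ such a type has $y_T=1$ or $y_C=0$, so $\beta\ge0$. Under $\pi'$ it has $\beta=-1$ whenever $0<v<L$.

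Let $h_0$ be the smallest of $h(1),\dots,h(L)$ that exceeds $\omega$. It exists by (1). The two cases show that $\beta\ge-1+h_0$ almost surely under $\pi$.

*Step 2: $\pi'(\beta=-1)>0$.* Suppose that $\pi$ were concentrated on $u=v$. Twins have the same mean of $v-u$, so $\pi'$ would be too. Both means of $\beta$ would then equal the common mean of $y_T-y_C$, contradicting extremality. So $\pi$ gives positive mass to some $(u,v)$ with $u<v$. By (4) and (7), $(u,v)\ne(0,L)$.

If $v<L$, the encouraged state $(v,0)$ has positive mass. By Step 1, under $\pi'$ it can only come from a type with both indices equal to $v$, and this type has $\beta=-1$. If $u>0$, apply the same argument to the control state $(u,1)$.

*Step 3: the estimand.* The set of twins and the set of extremal twins are weakly compact. Put $\eta=(h_0-\omega)/2$. On extremal twins, $\pi'(\beta<-1+\eta)$ is positive and lower semicontinuous, so it is at least some $\alpha>0$.

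Let $\Lambda(\pi)$ be the average over $(0,\alpha)$ of the quantile function of $\beta$. Both $M$ and $\Lambda$ are weakly continuous. Write $\Delta M=M(\pi)-M(\pi')$, and define $\Delta\Lambda$ likewise. On extremal twins, $\Delta\Lambda\ge h_0-\eta>\omega$. For $0<\xi<\alpha$, define
$$
\Theta=\frac{M-\xi\Lambda}{1-\xi},
$$
evaluated at the empirical distribution of the $2K$ types. This is an average of the ordered effect ratios with positive weights summing to one, so it is immune. For twins,
$$
\Theta(\pi)-\Theta(\pi')-\omega=\frac{(\Delta M-\omega)-\xi(\Delta\Lambda-\omega)}{1-\xi}.
$$
The right side is negative when $\Delta\Lambda>\omega$. The twins with $\Delta\Lambda\le\omega$ form a compact set containing no extremal pair. On that set $\Delta M\le\omega-\zeta$ for some $\zeta>0$, and $|\Delta\Lambda-\omega|\le3$. Taking also $\xi<\zeta/3$ makes the right side negative for all twins.

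*Step 4: the estimator.* Metrize weak convergence of each state law by $\sum_{i\ge1}2^{-i}|\int f_i\,d(\mu-\nu)|$, where the $f_i$ are dense in the unit ball of continuous functions. Add the distances for the two states. By Step 3 and compactness, there are $\delta>0$ and $\omega'<\omega$ such that $|\Theta(\pi)-\Theta(\pi')|\le\omega'$ whenever the state laws of $\pi$ and $\pi'$ are within $2\delta$.

Consider all $\pi$ whose state laws are within $\delta$ of the observed empirical laws. Let $T$ be the midrange of $\Theta$ over this set, or zero if the set is empty. Each observed average of an $f_i$ is unbiased for its population average and has variance at most $1/K$. By Markov's inequality, the set contains the true empirical distribution of types with probability at least $1-2/(\delta\sqrt K)$. Hence, uniformly in $\mathcal F$,
$$
\mathbb E_{\mathcal F}|T-\Theta|\le\frac{\omega'}2+\frac4{\delta\sqrt K}.\qquad∎
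$$

### B.7: Proof of Proposition 5

**Part (a).** If $t\le\tau$, couple twins with $\pi\succeq\pi'+t$ cluster by cluster. An estimator preserving trends of size $t$ would have a strictly larger overall expectation under $\pi$. This contradicts B.1.

Let $t>\tau$, and let $\mathcal S=\{(x,x'):\beta(x)\ge\beta(x')+t\}$. This set is compact, and we may assume it is nonempty. Consider the linear space of functions $\Phi(x)-\Phi(x')$ on $\mathcal S$, where $\Phi=f_T(d_T,y_T)-f_C(d_C,y_C)$ and $f_T,f_C$ are continuous.

Suppose that this space contains no strictly positive function. The Hahn–Banach and Riesz theorems then give a probability measure on $\mathcal S$ under which all its members have mean zero. The two marginals of that measure are twins, contradicting $t>\tau$. So some $\Phi$ has $\Phi(x)-\Phi(x')\ge\delta>0$ on $\mathcal S$. The stated estimator is unbiased for the population average of $\Phi$.

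**Part (b).** B.2 gives $\tau\ge t_0$, and B.5 gives $\tau\le\omega$. For the other upper bound we may assume $\iota<1/5$, since otherwise $\omega=t_0$. Suppose that coupled twins satisfy $\beta\ge\beta'+t$ with
$$
t>\frac{2(1-\iota)}{3-2\iota}>\frac12 .
$$
Put $\Delta=y_T-y_C$ and $c=d_T-d_C$, so that $\beta=(\ell/c)\Delta$ with $\ell/c\in[\iota,1]$. Primes refer to the second type. The following three events partition the probability space.

- On $U=\{\Delta'>0\}$ we have $\Delta\ge t+\iota\Delta'$.
- On $V=\{\Delta<0\}$ we have $-\Delta'\ge t+\iota|\Delta|$.
- On $W=\{\Delta\ge0\ge\Delta'\}$ we have $\Delta-\Delta'\ge t$.

Since $\mathbb E\Delta=\mathbb E\Delta'$, the event $U\cup V$ has positive probability. Let $\gamma$ be the essential infimum on $U\cup V$ of the variable equal to $\Delta$ on $U$ and to $-\Delta'$ on $V$. Then $\gamma\ge t>1/2$.

For $s\in(1-\gamma,\gamma)$, let $\chi_s=1\{y_T>s\}-1\{y_C>s\}$. We have $\chi_s=1$ on $U$, $\chi'_s=-1$ on $V$, and $\chi_s\ge0\ge\chi'_s$ on $W$. So $\chi_s\ge\chi'_s$. Twins give these variables equal means. Hence, almost surely, $\chi_s=\chi'_s$ for all rational $s\in(1-\gamma,\gamma)$.

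It follows that $\Delta'\ge2\gamma-1$ on $U$ and $|\Delta|\ge2\gamma-1$ on $V$. Thus $\gamma\ge t+\iota(2\gamma-1)$, which gives
$$
2(1-\gamma)\le\frac{2(1-\iota-t)}{1-2\iota}<t .
$$
On $W$ we have $\chi_s=\chi'_s=0$ for all these $s$, so $|\Delta|,|\Delta'|\le1-\gamma$. This contradicts $\Delta-\Delta'\ge t$, so $W$ has probability zero.

Now take $s=1/2$. On $U$ both types have $y_C\le1/2<y_T$, and on $V$ both have $y_T\le1/2<y_C$. Any one of the four states therefore determines whether $U$ occurs. The variable $c(\beta-1/2)=\ell\Delta-c/2$ is a function of the encouraged state minus a function of the control state. The twin property gives
$$
\mathbb E\{c(\beta-1/2)1_U\}=\mathbb E\{c'(\beta'-1/2)1_U\}.
$$
But on $U$ we have $\beta>t>1/2$ and $\beta'\le1-t<1/2$. So $U$ has probability zero. The same argument with $c(\beta+1/2)$ shows that $V$ has probability zero, a contradiction.

It remains to check the factor $27/25$. If $\iota\le1/9$, then $3/(3-2\iota)\le27/25$. If $\iota\ge1/9$, then
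$$
\frac{\omega_m}{t_0}\le\frac{27m}{(2m+1)(m+8)}\le\frac{27}{25},
$$
because $(m-2)^2\ge0$. ∎
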